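# Learning, Consensus and Divergence of Posterior Upper Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper characterizes when posterior lower and upper expectations converge to the truth, for finite-valued measurements drawn from a member of the credal set. If the predictive probabilities of that member stay away from zero, the sample space splits into two parts. On one, each bounded function is learned almost surely. On the other, the posterior interval of a single event approaches $[0,1]$ along a subsequence. A set of mutually absolutely continuous, atomless measures learns from every sequence of measurements that determines the state if and only if it is contained in a density ratio family. One further condition characterizes consensus in total variation for such sets. For exchangeable categorical measurements, when the sampling member has a prior density, the outcome is almost surely determined by explicit conditions on the set of priors.

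**Keywords.** Sets of probability measures, generalized Bayes rule, merging of opinions, density ratio families, zero-one laws.

## 1 Introduction

Two Bayesians who agree on null events are eventually brought together by shared data. Cozman [5] showed how badly this can fail for a set of probability measures: with imprecise likelihoods, the posterior interval of a hypothesis may tend to $[0,1]$. His example raises two questions. Which credal sets learn from data? And is a vacuous posterior an extreme case, with milder failures in between?

This paper answers both questions for finite-valued measurements generated by a member of the credal set. Sections 2 and 3 give definitions and review earlier work.

Section 4 treats a given sequence of measurements and an arbitrary credal set. If the sampling measure has predictive probabilities bounded away from zero, there are no milder failures. Wherever learning fails, one fixed event has nearly vacuous posterior intervals infinitely often. The condition on the sampling measure is also necessary for this law to hold for all credal sets.

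Section 5 considers sets of mutually absolutely continuous, atomless measures. Those that learn from every sequence of measurements determining the state are exactly the subsets of density ratio families. Every other set diverges completely, with positive probability, along some sequence of measurements that are fair coin tosses under the sampling measure. The same section gives the exact condition for consensus along all such sequences, that is, for a uniform Blackwell–Dubins theorem.

Sections 6 and 7 give explicit criteria for two standard models: sets of priors for categorical sampling, and natural extensions of local credal sets.

## 2 Credal sets, learning, consensus and divergence

The state lies in a standard Borel space $\Omega$, and all events and functions are measurable. A *credal set* $K$ is here any nonempty set of countably additive probability measures on $\Omega$. Taking its convex hull changes none of the bounds below. One member $Q\in K$ generates the data, and "almost surely" (a.s.) refers to $Q$.

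Each *measurement* $X_1,X_2,\dots$ has finitely many values. A *cell* of level $n$ is an event $\{X_1=x_1,\dots,X_n=x_n\}$, and its *successors* are the cells of level $n+1$ inside it. The observed cell of level $n$ is $C_n$. The sequence is *complete* if it generates all events, up to sets that are null for every member of $K$. Except in Section 5, $\Omega=\mathcal X^\infty$ for a finite set $\mathcal X$, and the measurements are the coordinates.

For a cell $C$ with $Q(C)>0$, the posterior upper expectation is
$$\overline E[f|C]=\sup\{E_P[f|C]:P\in K,\ P(C)>0\}.$$
This is the generalized Bayes rule when $C$ has positive lower probability, and its regular extension otherwise [19]. Lower expectations and the bounds $\underline P(A|C)$, $\overline P(A|C)$ are defined accordingly.

Write $\|P-P'\|=\sup_A|P(A)-P'(A)|$. The *posterior radius* and its upper limit are
$$\rho(C)=\sup_{P\in K,\ P(C)>0}\|P(\cdot|C)-Q(\cdot|C)\|,\qquad \rho=\limsup_n\rho(C_n).$$

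**Definition 1** *On an event $W$, the credal set*

- reaches consensus *if $\rho=0$ a.s. on $W$;*
- learns *if, for each bounded $f$, both $\underline E[f|C_n]$ and $\overline E[f|C_n]$ converge to $f$ a.s. on $W$;*
- diverges *if there is an event $A$ such that $\limsup_n\big(\overline P(A|C_n)-\underline P(A|C_n)\big)=1$ a.s. on $W$;*
- diverges completely *if the last property holds with a limit in place of the upper limit.*

The event $W$ is omitted when it is $\Omega$. By approximation with simple functions, $K$ learns on $W$ if and only if $\overline P(A|C_n)\to0$ a.s. on $W\setminus A$ for every event $A$.

## 3 Lévy's, Blackwell–Dubins' and Cozman's theorems

Three classical facts about complete sequences are used below.

- *Lévy's theorem:* $E_Q[f|C_n]\to f$ a.s. for every integrable $f$. In particular, consensus implies learning.
- If $R$ is a finite measure on $\mathcal X^\infty$ that is singular with respect to $Q$, then $R(C_n)/Q(C_n)\to0$ a.s.
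- *The Blackwell–Dubins theorem* [1]: if $Q\ll P$, then $\|P(\cdot|C_n)-Q(\cdot|C_n)\|\to0$ a.s.

If the events $H_n$ decrease, then $Q(H_n|C_n)\le Q(H_m|C_n)$ for $n\ge m$. Lévy's theorem therefore gives
$$Q(H_n|C_n)\to0\quad\text{a.s. outside }\textstyle\bigcap_m H_m.\tag{1}$$

Kalai and Lehrer [13] proved a converse to the Blackwell–Dubins theorem for two measures. The closest work on sets of measures is by Schervish and Seidenfeld [14]. They obtained almost sure consensus for finitely many mutually absolutely continuous vertices, and studied what survives under various compactness assumptions. Shafer, Vovk and Takemura [16] proved a one-sided Lévy theorem for game-theoretic upper expectations. The widening of intervals by conditioning is studied under the name of dilation [8, 10, 15].

Absolute continuity does not settle the matter for infinite sets. A variant of Cozman's example [5, Example 2] shows this.

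**Example 1** *Let $\Theta=\pm1$ with equal probabilities. Given $\Theta$, let the binary measurements be independent, with $P(X_k=1|\Theta)$ chosen freely within $k^{-3/4}/10$ of $1/2+\Theta k^{-1/2}/10$.*

By Kakutani's theorem [12], all these measures are mutually absolutely continuous and the data determine $\Theta$. Thus any two of them merge. However, the central model has log-likelihood ratio $O(\log n)$ a.s., while the imprecision can move this ratio in either direction by order $n^{1/4}$. The posterior interval of $\{\Theta=1\}$ tends to $[0,1]$.

## 4 A zero-one law for a given sequence of measurements

Consider the following condition on the sampling measure:
$$\liminf_n\ \min_{x\in\mathcal X}Q(X_{n+1}=x|C_n)>0\quad\text{a.s.}\tag{2}$$
The bound may depend on the data. Nothing is assumed about the other members of $K$.

**Theorem 1** *If $Q$ satisfies (2), then every credal set containing $Q$ learns on $\{\rho<1\}$ and diverges on $\{\rho=1\}$. If $Q$ does not satisfy (2), then some credal set containing $Q$ fails to learn, although all its posterior probability intervals have length at most $1/2$.*

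The first step of the proof adapts the stopping argument of Coifman and Fefferman [4] for Muckenhoupt weights. Here the hypothesis holds only along typical paths, so the exceptional cells must be controlled as well.

*Proof. Learning.* Fix a rational $\eta\in(0,1/2)$. Call a cell $C$ *good* if $Q(C)>0$, $\rho(C)\le1-2\eta$, and $Q(D|C)\ge\eta$ for each successor $D$. Call it *bad* otherwise. Let $H_n$ be the event that $C_m$ is bad for some $m\ge n$.

We claim that, for a good cell $C$ of level $n$, every event $A$ and every $j\ge1$,
$$\overline P(A|C)\le(1-\eta)^j+\eta^{-2j}Q(A|C)+\eta^{-2j-1}Q(H_n|C).\tag{3}$$

Take $P\in K$ with $P(C)>0$, and put $z(D)=P(D|C)/Q(D|C)$ for cells $D\subseteq C$ with $Q(D)>0$. Passing from a good cell to a successor multiplies $z$ by at most $1/\eta$.

Let $\mathcal S_0=\{C\}$. For $i\ge1$, let $\mathcal S_i$ consist of the cells $D$ at which $z$ first exceeds $\eta^{-2i}$, provided that all cells from $C$ to $D$ inclusive are good. Let $S_i$ be their union. Then $S_{i+1}\subseteq S_i$. Each $D\in\mathcal S_i$ has $z(D)\le\eta^{-2i-1}$, so
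$$Q(S_{i+1}|D)\le\eta^{2i+2}z(D)\le\eta.$$
Since $D$ is good, $P(S_{i+1}|D)\le1-\eta$. By induction, $P(S_j|C)\le(1-\eta)^j$.

The paths in $C\setminus S_j$ are of two kinds. A path of the first kind meets a bad cell, and its first bad cell has $z\le\eta^{-2j-1}$. These cells are disjoint and lie in $H_n$, which gives the last term of (3).

The remaining paths form a set $N$ on which all cells are good and $z\le\eta^{-2j}$ throughout. The inequality $P(A\cap N|C)\le\eta^{-2j}Q(A|C)$ holds when $A$ is a cell inside $C$, and hence for every event. This proves (3).

By (2), almost every point of $\{\rho<1\}$ lies outside $\bigcap_nH_n$ for some $\eta$. At almost every such point outside $A$, the last two terms of (3) tend to zero, by Lévy's theorem and (1). As $j$ is arbitrary, $\overline P(A|C_n)\to0$ there.

*Divergence.* Let $W=\{\rho=1\}$. We construct finite families $\mathcal C_k$ of disjoint cells of level at least $k$. Each $C\in\mathcal C_k$ carries a posterior $P_C$, obtained by conditioning a member of $K$ on $C$, and an event $E_C\subseteq C$. With $E_k=\bigcup_{C\in\mathcal C_k}E_C$, we require:

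1. $\mathcal C_k$ covers $W$ up to probability $2^{-k}$;
2. $P_C(E_C)\ge1-2^{-k}$ for $C\in\mathcal C_k$;
3. every posterior chosen before step $k$ gives $E_k$ probability at most $2^{-k}$.

At step $k$, let $R$ be the sum of the earlier posteriors, with Lebesgue decomposition $R_a+R_s$ relative to $Q$. Choose $\delta\in(0,2^{-k}]$ such that $Q(E)\le\delta$ implies $R_a(E)\le2^{-k-1}$. Almost every point of $W$ has a first cell $C$ of level at least $k$ with
$$\rho(C)>1-\delta,\qquad R_s(C)\le2^{-k-1}Q(C).$$
These cells are disjoint. Keep finitely many of them, enough for requirement 1. For each, choose $P_C$ and $E_C$ with $P_C(E_C)-Q(E_C|C)>1-\delta$. Requirement 2 follows. Also $Q(E_k)\le\delta$ and $R_s(E_k)\le2^{-k-1}$, which gives requirement 3.

Let $A$ be the set of points for which there is a last $k$ with the point in $E_k$, and that $k$ is even. For $C\in\mathcal C_k$,
$$P_C\Big(E_k\setminus\bigcup_{l>k}E_l\Big)\ge1-2^{1-k}.$$
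Hence $\overline P(A|C)\ge1-2^{1-k}$ for even $k$, and $\underline P(A|C)\le2^{1-k}$ for odd $k$.

By the Borel–Cantelli lemma, almost every point of $W$ is covered by $\mathcal C_k$ for all large $k$. The posterior interval also contains $Q(A|C_n)$, which tends to $I_A$. So the interval tends to $[0,1]$ along odd $k$ on $W\cap A$, and along even $k$ on $W\setminus A$.

*Necessity of (2).* Suppose the lower limit in (2) is zero on an event $W$ with $Q(W)>0$. For each cell $C$ with $Q(C)>0$, let $D_C$ be a least likely successor. Modify $Q$ by replacing its conditional distribution on $C$ with $\frac12Q(\cdot|C)+\frac12Q(\cdot|D_C)$. If $D_C$ is null, use any probability measure on $D_C$ in the second term.

Let $K$ consist of $Q$ and all these modifications. Every posterior dominates one half of the posterior of $Q$, so intervals have length at most $1/2$.

For each $k\ge1$, take along each path the first cell $C$ of level at least $k$, if any, with $Q(D_C|C)\le2^{-k-1}Q(W)$. The union $A$ of all the corresponding $D_C$ has $Q(A)\le Q(W)/2$. Yet $\limsup_n\overline P(A|C_n)\ge1/2$ a.s. on $W$, so $K$ does not learn. ∎

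Under (2), the radius thus separates three regimes: consensus when $\rho=0$, learning without consensus when $0<\rho<1$, and divergence when $\rho=1$.

## 5 Arbitrary sequences of measurements and density ratio families

In this section the members of $K$ are mutually absolutely continuous and have no atoms. The measurements are no longer fixed.

**Definition 2** *$K$ is* contained in a density ratio family *if there are functions $0<l\le u$, with $E_Q[u]<\infty$, such that for each $P\in K$ some positive multiple $h$ of $dP/dQ$ satisfies $l\le h\le u$ a.s.*

The property does not depend on the choice of $Q\in K$. These families were introduced by DeRobertis and Hartigan [6], who also studied their asymptotics, and Wasserman [21] characterized them by invariance properties. The new content of the next theorem is the necessity.

**Theorem 2** *Let the members of $K$ be mutually absolutely continuous and atomless. Then $K$ learns from every complete sequence of measurements if and only if it is contained in a density ratio family.*

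*If it is not, there is a complete sequence of binary measurements, independent and fair under $Q$, along which $K$ diverges completely on an event of positive probability.*

The proof uses the following lemma. The idea of defeating a non-integrable envelope by a choice of conditioning information goes back to Blackwell and Dubins [2].

**Lemma 1** *For $i\ge1$, let $h_i$ be a positive multiple of the density of some $P_i\in K$. Let $A_i,B_i$ be events of positive probability, with the $B_i$ pairwise disjoint. Suppose that $Q(\limsup_iA_i)>0$ and*
$$\epsilon_i=\frac{Q(A_i)\sup_{A_i}h_i}{Q(B_i)\inf_{B_i}h_i}\longrightarrow0.$$
*Then there are an event $A$ with $Q(A)>0$ and a complete sequence of independent fair binary measurements such that $\underline P(A|C_n)\to0$ and $\overline P(A|C_n)\to1$ a.s. on $A$.*

*Proof.* After discarding finitely many indices, $A=(\limsup_iA_i)\setminus\bigcup_iB_i$ has positive probability. Cut the indices into consecutive finite blocks $I_1,I_2,\dots$ such that the $A_i$ with $i\in I_j$ cover $A$ up to probability $2^{-j}$. Shrink the $A_i$ so that they lie in $A$ and are disjoint within each block, and delete indices whose $A_i$ becomes null. No $\epsilon_i$ increases.

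Since $Q$ is atomless, there is a map $\phi_i:B_i\to A_i$ carrying $Q(\cdot|B_i)$ to $Q(\cdot|A_i)$. Let $\psi_j$ equal $\phi_i$ on $B_i$ for $i\in I_j\cup I_{j+1}\cup\cdots$, and the identity elsewhere. Let $\mathcal G_j$ be the $\sigma$-field generated by $\psi_j$. These $\sigma$-fields increase, because $\psi_j=\psi_j\circ\psi_{j+1}$. Moreover $Q$ is atomless on each, because $Q\circ\psi_j^{-1}\ll Q$.

Fix events $F_1,F_2,\dots$ that generate the Borel $\sigma$-field. We build the measurements in stages, using only $\mathcal G_j$-measurable ones in stage $j$. Let $\mathcal P_j$ be the finite partition generated by the events $\psi_j^{-1}(A_i)$ for $i\in I_{j+1}$ and $\psi_j^{-1}(F_k)$ for $k\le j$.

There is a $\mathcal G_j$-measurable variable $U$, uniform on $[0,1)$ given each current cell, such that within each current cell the pieces of $\mathcal P_j$ correspond a.s. to intervals of values of $U$. Stage $j$ observes the first few binary digits of $U$. Take at least one, and enough that the new cells not a.s. contained in a piece of $\mathcal P_j$ have total probability at most $2^{-j}$.

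The resulting measurements are independent and fair. They are complete because, for each $k$, $\psi_j^{-1}(F_k)$ tends to $F_k$ in measure.

By the Borel–Cantelli lemma, the following holds for almost every $\omega\in A$ and all large $j$. The point $\omega$ lies in some $A_i$ with $i\in I_{j+1}$, and its cell at the end of stage $j$ is a.s. contained in $\psi_j^{-1}(A_i)$.

Let $C$ be any cell of $\omega$ during stage $j+1$. Then $C\cap A\subseteq A_i$ a.s. Since $C\in\mathcal G_{j+1}$, we also have $C\cap B_i=\phi_i^{-1}(C\cap A_i)$, and so $Q(C|B_i)=Q(C|A_i)$. Consequently
$$P_i(C\cap A)\le\epsilon_iP_i(C\cap B_i)\le\epsilon_iP_i(C).$$
Thus $\underline P(A|C_n)\to0$ a.s. on $A$. Lévy's theorem gives $\overline P(A|C_n)\to1$ there. ∎

*Proof of Theorem 2.* If $K$ is contained in a density ratio family, then
$$\overline P(A|C_n)\le\frac{E_Q[uI_A|C_n]}{E_Q[l|C_n]}\longrightarrow\frac{uI_A}{l}\quad\text{a.s.}\tag{4}$$
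The limit is zero outside $A$, so $K$ learns.

For the converse, scale the density of each member to a function $h$ with median one, so that $Q(h\le1)\ge1/2$ and $Q(h\ge1)\ge1/2$. Let $l$ and $u$ be the essential infimum and supremum of this family. Each is attained by a countable subfamily. If $K$ is in no density ratio family, then $Q(l=0)>0$ or $E_Q[u]=\infty$. We verify the hypothesis of Lemma 1 in both cases.

*Case 1: $Q(l=0)=a>0$.* For each $j\ge1$, choose finitely many disjoint non-null events $A_i$, of total probability at least $a/2$, and scaled densities with $h_i\le8^{-j}$ on $A_i$. List all these pairs in order of $j$. Successively choose disjoint events $B_i\subseteq\{h_i\ge1\}$ with $Q(B_i)=4^{-j}Q(A_i)$. There is always room, since these probabilities sum to at most $1/3$. Then $\epsilon_i\le2^{-j}$ and $Q(\limsup_iA_i)\ge a/2$.

*Case 2: $E_Q[u]=\infty$.* Since $Q$ is atomless, there is a finite, countably valued function $v$ with $0<v<u$ and $E_Q[v]=\infty$. Partition $\Omega$ according to the value of $v$ and the first member of the countable subfamily that exceeds $v$. This gives disjoint non-null events $B_i$ and constants $b_i>0$ with $h_i\ge b_i$ on $B_i$. The numbers $t_i=b_iQ(B_i)$ have infinite sum.

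Put
$$a_i=\frac{t_i}{4(t_1+\dots+t_i)}.$$
Then $a_i\le1/4$, $a_i/t_i\to0$, and $\sum_ia_i=\infty$ by the Abel–Dini theorem. Cut the indices into consecutive blocks in which the $a_i$ sum to between $1/4$ and $1/2$. Within each block, choose disjoint events $A_i\subseteq\{h_i\le1\}$ with $Q(A_i)=a_i$. Then $\epsilon_i\le a_i/t_i$ and $Q(\limsup_iA_i)\ge1/4$. ∎

Theorem 2 also gives the scope of Doob's consistency theorem [7] for such sets of priors. Regard $\omega$ as a parameter. Consider all i.i.d. sampling models, with countably many outcomes, under which $\omega$ is a.s. a function of the data. Then $K$ learns every bounded function of $\omega$ in all these models if and only if it is contained in a density ratio family. Sufficiency is again (4). For necessity, take the measurements of Theorem 2, and let each observation be $(N,X_1(\omega),\dots,X_N(\omega))$ with a fresh geometric variable $N$.

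Consensus requires one more property, a form of Grothendieck's equimeasurability [9].

**Definition 3** *A non-null event $Z$ is* $\epsilon$-flat *if every density $h=dP/dQ$, $P\in K$, satisfies $\operatorname{ess\,sup}_Zh\le(1+\epsilon)\operatorname{ess\,inf}_Zh$. The set $K$ is* locally precise *if, for every $\epsilon>0$, countably many disjoint $\epsilon$-flat events cover almost all of $\Omega$.*

**Theorem 3** *Let the members of $K$ be mutually absolutely continuous and atomless. Then $K$ reaches consensus along every complete sequence of measurements if and only if it is locally precise and contained in a density ratio family.*

*Proof.* Assume both properties, and let $Z$ be $\epsilon$-flat. By Theorem 2, $\underline P(Z|C_n)\to1$ a.s. on $Z$. Also $P(\cdot|Z\cap C_n)\le(1+\epsilon)Q(\cdot|Z\cap C_n)$ for every $P\in K$. Hence $\rho\le\epsilon$ a.s. on $Z$, and so $\rho=0$ a.s.

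Conversely, consensus implies learning, so Theorem 2 supplies the density ratio family. Suppose local precision fails for some $\epsilon$. Removing a maximal disjoint family of $\epsilon$-flat events leaves a non-null event $Z$ with no $\epsilon$-flat subset.

Call an event *split* if it is a disjoint union $B\cup B'$ with $Q(B)=Q(B')>0$ and $\inf_Bh\ge(1+\epsilon)\sup_{B'}h$ for some density $h$ of a member of $K$. Every non-null subset of $Z$ contains a split event. By exhaustion, it is a.s. a countable disjoint union of split events.

Construct finite partitions inductively. At step $n$, refine the previous partition by the generator $F_n$. In each part, choose finitely many disjoint split events covering at least half of its intersection with $Z$. These events and the remainders are the cells of level $n$.

The resulting sequence is complete. On a split cell $C$,
$$\rho(C)\ge\frac{1+\epsilon}{2+\epsilon}-\frac12>0.$$
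With probability at least $Q(Z)/2$, infinitely many $C_n$ are split. So consensus fails. ∎

Finitely generated sets of the kind considered here have both properties, in agreement with Schervish and Seidenfeld [14].

## 6 Sequences of exchangeable measurements

Suppose now that the likelihood is fixed and only the prior is imprecise. Let $\mathcal X$ have $d+1\ge2$ values. Let $\Delta$ be the simplex of distributions on $\mathcal X$, and $\lambda$ the uniform distribution on $\Delta$. Write $P_\theta$ for the i.i.d. law with marginal $\theta$, and $P_\pi=\int P_\theta\,d\pi(\theta)$.

Let $\Gamma$ be any set of priors that give positive mass to the interior of $\Delta$, and let $K=\{P_\pi:\pi\in\Gamma\}$. Assume that $Q=P_{\pi_0}$, where $\pi_0\in\Gamma$ has a density with respect to $\lambda$. The predictive distributions of $Q$ converge a.s. to an interior point, so (2) holds.

Let $B(\theta,r)$ be the open Euclidean ball in $\Delta$. Define
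$$s(\theta,r)=\sup_{\pi\in\Gamma}\big\|\pi(\cdot|B(\theta,r))-\lambda(\cdot|B(\theta,r))\big\|,$$
with $s(\theta,r)=1$ if some prior gives the ball no mass. Put $w(\theta)=\prod_x\theta_x$.

**Definition 4** *An interior point $\theta$ is* reachable *if for every $r>0$ there is an integer $k\ge1$ such that*
$$\inf_{\pi\in\Gamma}\frac{\pi(B(\theta,r))}{\int w^k\,d\pi}>0.$$
*The* local radius *is $\sigma(\theta)=\limsup_{r\to0}s(\theta,r)$ if $\theta$ is reachable, and $\sigma(\theta)=1$ otherwise.*

A point is reachable whenever all balls around it have positive lower probability. The factor $w^k$ also admits priors that accumulate at the boundary, as in the imprecise Dirichlet model [20].

**Theorem 4** *In this model, for $\pi_0$-almost every $\theta$ and with $P_\theta$-probability one,*
$$\rho=0\iff\sigma(\theta)=0,\qquad\qquad\rho=1\iff\sigma(\theta)=1.$$
*Hence $K$ reaches consensus where $\sigma=0$, learns without consensus where $0<\sigma<1$, and diverges where $\sigma=1$.*

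The difficulty is that the posterior, of width $n^{-1/2}$, is infinitely often centered many widths away from $\theta$. Step 3 below replaces $\theta$ by a nearby point with the same bounds, as in Calderón's local Fatou theorem [3].

*Proof.* Write $\pi^n$ for the posterior of $\pi$ on $\Delta$. The parameter is a function of the infinite sequence, and the law of the future given the parameter does not depend on $\pi$. Hence $\rho(C_n)=\sup_\pi\|\pi^n-\pi_0^n\|$. By the Blackwell–Dubins theorem, $\|\pi_0^n-\lambda^n\|\to0$ a.s. We may therefore take
$$\rho=\limsup_n\sup_{\pi\in\Gamma}\|\pi^n-\lambda^n\|$$
and prove the equivalences for $\lambda$-almost every $\theta$.

*Step 1: small balls.* Let $\hat\theta_n$ be the empirical distribution. The likelihood divided by its maximum is $L_n(t)=\exp(-n\,\mathrm{KL}(\hat\theta_n\|t))$. Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$ give
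$$\exp\big(-n|t-\hat\theta_n|^2/\min_xt_x\big)\le L_n(t)\le\exp\big(-n|t-\hat\theta_n|^2/2\big).\tag{5}$$

Suppose that, along some sequence of values of $n$, the points $t_n$ tend to an interior point $\theta$ and $|t_n-\hat\theta_n|\le M/\sqrt n$. Let $B_n$ be a ball with center $t_n$ and radius $(R+o(1))/\sqrt n$. By (5), for large $n$,
$$c\le L_n\le1\text{ on }B_n,\qquad\lambda^n(B_n)\ge c,\qquad\lambda^n(B_n^c)\le\epsilon(R).\tag{6}$$
Here $c=c(\theta,M,R)>0$, and $\epsilon(R)\to0$ as $R\to\infty$ for fixed $\theta$ and $M$.

For a prior with $\pi(B_n)>0$, put
$$a=\|\pi(\cdot|B_n)-\lambda(\cdot|B_n)\|,\qquad b=\|\pi^n(\cdot|B_n)-\lambda^n(\cdot|B_n)\|.$$
Each pair of measures is obtained from the other by weighting with a function valued in $[c,1]$ and normalizing. Such an operation multiplies the distance by at most $2/c$, and the common mass by at least $c$. Thus
$$ca/2\le b\le2a/c,\qquad c(1-a)\le1-b\le(1-a)/c.\tag{7}$$

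*Step 2: lower bounds on $\rho$.* Fix an interior $\theta$. If it is not reachable, take a ball $B$ around it for which Definition 4 fails for every $k$. The probability under $t$ of any $n$ observations lies between $w(t)^n$ and $1$. So $\inf_\pi\pi^n(B)=0$ for every $n$, whereas $\lambda^n(B)\to1$. Hence $\rho=1$.

If $\theta$ is reachable, choose $r_j\to0$ and priors $\pi_j$ whose distances in the definition of $s(\theta,r_j)$ tend to $\sigma(\theta)$. Fix $M$ and $R$, and put $n_j=\lceil R^2/r_j^2\rceil$. By Chebyshev's inequality and Fatou's lemma, with $P_\theta$-probability at least $1-M^{-2}$ we have $|\hat\theta_{n_j}-\theta|\le M/\sqrt{n_j}$ for infinitely many $j$. Apply Step 1 along these $j$ to the balls $B(\theta,r_j)$.

If $\sigma(\theta)>0$, then $b$ stays away from zero. Since $b\le2\|\pi^n-\lambda^n\|/\lambda^n(B_n)$, we get $\rho>0$. If $\sigma(\theta)=1$, then $b\to1$, and so $\rho\ge1-\epsilon(R)$. Let $R\to\infty$ and then $M\to\infty$. With $P_\theta$-probability one, $\sigma(\theta)>0$ implies $\rho>0$, and $\sigma(\theta)=1$ implies $\rho=1$.

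*Step 3: nearby points.* For integers $N\ge2$ and $k\ge1$, let $T_{N,k}$ be the set of points $t$ with all coordinates at least $2/N$ such that
$$s(t,r)\le1-\frac2N\quad(r\le1/N),\qquad\pi(B(t,1/N))\ge\frac1k\int w^k\,d\pi\quad(\pi\in\Gamma).$$
Every $\theta$ with $\sigma(\theta)<1$ belongs to some $T_{N,k}$. For positive rationals $\delta$ and $r_0$, consider also the subset of $T_{N,k}$ on which $s(t,r)\le\delta$ for all $r\le r_0$. Altogether this is a countable collection of sets.

Apply Lévy's theorem under $P_\lambda$ to their closures. For almost every sequence, and each set $T$ of the collection that contains the limiting frequency $\theta$, we get $\lambda^n(\overline T)\to1$. By (6), the ball $B(\hat\theta_n,1/\sqrt n)$ has $\lambda^n$-probability bounded away from zero. So for all large $n$ it contains a point $t_n\in T$. Put $B_n=B(t_n,R/\sqrt n)$, with $R$ a positive integer.

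*Step 4: upper bounds on $\rho$.* Let $t\in T_{N,k}$, $r\le1/N$ and $q=(1-1/N)^{1/d}$. The shell $B(t,r)\setminus B(t,qr)$ fills a fraction $1/N$ of the ball. The bound on $s(t,r)$ therefore gives $\pi(B(t,qr))\ge\pi(B(t,r))/N$. By iteration,
$$\pi(B(t,r'))\le N(r'/r)^D\,\pi(B(t,r))\qquad(r\le r'\le1/N),\tag{8}$$
where $D$ depends only on $N$ and $d$.

Write $m_n=\pi(B(t_n,1/\sqrt n))$. By (5), $\int L_n\,d\pi\ge c_1m_n$ for large $n$, with $c_1>0$ depending only on $N$. By (5) and (8), the integral of $L_n$ over $B(t_n,1/N)\setminus B_n$ is at most
$$m_n\sum_{j\ge R}N(j+1)^De^{-(j-1)^2/2}.$$

It remains to bound the integral outside $B(t_n,1/N)$. Eventually all coordinates of $\hat\theta_n$ are at least $1/N$, and then
$$\exp\big(-kN\,\mathrm{KL}(\hat\theta_n\|t)\big)\le(d+1)^{kN}w(t)^k.$$
Apply Pinsker's inequality to the remaining factor $\exp(-(n-kN)\,\mathrm{KL}(\hat\theta_n\|t))$. Outside $B(t_n,1/N)$ this gives $L_n\le e^{-c_2n}w^k$ for some $c_2>0$ and all large $n$. The integral there is at most $ke^{-c_2n}\pi(B(t_n,1/N))$. By (8), this is $o(m_n)$ uniformly in $\pi$.

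After enlarging $\epsilon(R)$, in a way that depends only on $\theta$, $N$ and $k$, we thus have $\sup_\pi\pi^n(B_n^c)\le\epsilon(R)$ for large $n$, and still $\epsilon(R)\to0$.

If $\sigma(\theta)<1$, choose $R$ with $\epsilon(R)\le1/2$. By (7), the common mass of $\pi^n$ and $\lambda^n$ is at least $(1-b)/2\ge c/N$, uniformly in $\pi$. So $\rho<1$.

If $\sigma(\theta)=0$, keep $N$ and $k$ fixed. For every rational $\delta>0$ we can choose $T$ so that $a\le\delta$ for large $n$. Then $\rho\le2\epsilon(R)+2\delta/c$. Letting $\delta\to0$ and then $R\to\infty$ gives $\rho=0$.

The last statement of the theorem now follows from Theorem 1. ∎

A single smoothness judgement can produce all three regimes.

**Example 2** *Let $\Gamma$ consist of the priors with density proportional to $e^\varphi$, where $\varphi$ is smooth on $\Delta$ and $\int|\nabla\varphi|^2d\lambda\le1$. With two categories, $K$ reaches consensus. With three, it learns without reaching consensus. With four or more, it diverges.*

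For $d=1$, the functions $\varphi$ are uniformly Hölder continuous, so $\sigma=0$.

For $d=2$, the integral of $|\nabla\varphi|^2$ is invariant under rescaling. One fixed bump therefore fits into every small disc, and $\sigma>0$. Trudinger's inequality [17] bounds the average of $e^{2|\varphi-\bar\varphi|}$ by a constant, on $\Delta$ and on every disc inside it, where $\bar\varphi$ is the corresponding mean. The bound on $\Delta$ gives every ball positive lower probability. The bound on discs makes the conditional densities bounded in $L^2$. Hence $\sigma<1$.

For $d\ge3$, the constraint allows a bump of radius $r$ and height proportional to $r^{-1/2}$. As $r\to0$, the bump carries nearly all the prior mass, so $\sigma=1$.

## 7 Natural and type-1 extensions

Suppose that a convex set $K_C$ of distributions for the next measurement is specified at each cell $C$. The *natural extension* consists of all measures whose predictive distributions belong to these sets. For such models the middle regime is absent. The next result is a uniform version of the criterion of Kabanov, Liptser and Shiryaev [11], proved by their method; see also Vovk [18].

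**Theorem 5** *Let $K$ be this natural extension, and let $Q\in K$ satisfy (2). Let $\delta(C)$ be the supremum of the distances between members of $K_C$ and the predictive distribution of $Q$ at $C$. Almost surely, $\rho=0$ if $\sum_n\delta(C_n)^2<\infty$, and $\rho=1$ otherwise.*

*Proof.* Let $\chi(C)$ be the supremum of the $\chi^2$-divergences of members of $K_C$ from the predictive distribution of $Q$. By (2), $\chi(C_n)=O(\delta(C_n)^2)$ a.s. Fix $\epsilon>0$, and put $H_n=\{\sum_{m\ge n}\chi(C_m)>\epsilon\}$.

Given $P\in K$, let $P'$ start at $C_n$ and follow $P$ until the first cell at which the running sum exceeds $\epsilon$. From there it follows $Q$. The chain rule for relative entropy and Pinsker's inequality give $\|P'-Q(\cdot|C_n)\|\le\sqrt\epsilon$. Also $\|P(\cdot|C_n)-P'\|\le P'(H_n)$. Thus
$$\rho(C_n)\le2\sqrt\epsilon+Q(H_n|C_n),$$
and (1) proves the first assertion.

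For the second, choose in each $K_C$ a member at distance at least $\delta(C)/2$ from the predictive distribution of $Q$. Let $P$ use the midpoint of the two. Then $P(C_n)>0$ a.s., and the Hellinger affinity $\alpha(C)$ of the predictive distributions of $P$ and $Q$ is at most $1-\delta(C)^2/32$. The process
$$\sqrt{P(C_n)/Q(C_n)}\ \Big/\prod_{m<n}\alpha(C_m)$$
is a nonnegative martingale under $Q$, and so is a.s. bounded. Hence the event $Z=\{P(C_n)/Q(C_n)\to0\}$ occurs a.s. when the series diverges. Since $P(Z)=0$ and $Q(Z|C_n)\to1$ a.s. on $Z$, we have $\rho=1$ there. ∎

Suppose that $K_C$ depends only on the level of $C$ and that $Q$ is a product measure. Then the measure $P$ just constructed can be taken to be a product too. The criterion therefore holds for every credal set between the type-1 extension and the natural extension above, including the natural extension under Walley's independence.

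## 8 Conclusion

Vacuous posteriors are the general form of failure for the generalized Bayes rule. Under condition (2), a credal set that does not learn has nearly vacuous intervals for some fixed event infinitely often, with positive probability. Among sets of mutually absolutely continuous, atomless measures, only subsets of density ratio families learn from every complete experiment. For categorical sampling, the outcome can be determined from the priors alone.

These results concern all events at once. A credal set that diverges may still learn a particular hypothesis of interest. Rates of convergence, and versions of Theorems 1 and 4 for continuous measurements, are not treated here.
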